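# Sharp minimax estimation and selection of interactions in functional linear models with strong heredity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study scalar-on-function regression with a fixed number of fully observed predictors and their interactions up to any fixed order. The eigenvalues decay like $k^{-a}$, $a>1$, and the coefficients at least like $k^{-b}$, $b>1/2$, in each index. Under a fourth moment condition on products of scores and a two-sided bound on their covariance, the minimax rate in probability for the squared $L^2$ error of an interaction of order $s$ is $n^{-(2b-1)/(a+2b)}(\log n)^{s-1}$. One strongly hereditary estimator attains it for all terms, without knowing $a$ or $b$ and without eigenvalue spacing. For pairs, this is polynomially faster than the rate stated by Feng, Zhang and Tong when $a<2$, and their rate is unattainable when $a\ge2$. With Gaussian errors, spaced eigenvalues, $b>3/2$ and dependence that fades at high frequencies, the same estimator attains the minimax risk up to a term of smaller order than the rate. Under multiplicative heredity it does so for each choice of the parent main effects. When $a+2b>3$, it also recovers a strongly hereditary model at signal levels within a logarithmic factor of the smallest possible.

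**Keywords** Functional linear model · Interaction effect · Heredity structure · Hyperbolic cross · Minimax constant · Variable selection

## 1 Introduction

Regression of a scalar response on random curves is a basic problem of functional data analysis. In the functional linear model

$$Y=\alpha_0+\int\beta(t)X(t)\,dt+\varepsilon, \tag{1}$$

suppose that the covariance eigenvalues of $X$ decay like $k^{-a}$ and the principal component coefficients of $\beta$ like $k^{-b}$. Hall and Horowitz (2007) showed that, for spaced eigenvalues and $b>a/2+1$, the minimax rate in squared $L^2$ loss is $n^{-(2b-1)/(a+2b)}$. Meister (2011) obtained sharp constants over ellipsoids, and Mostafaiy (2026) gave minimax rates for several additive predictors in a reproducing kernel Hilbert space.

When the effects are not additive, one may use the model

$$Y=\alpha_0+\sum_{j=1}^p\int\beta_j(t)X_j(t)\,dt+\sum_{j<m}\iint\gamma_{jm}(t,t')X_j(t)X_m(t')\,dt\,dt'+\varepsilon; \tag{2}$$

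see Yao and Müller (2010) and Usset et al. (2016) for its precursors. Strong heredity requires the parents $\beta_j$ and $\beta_m$ to be nonzero whenever $\gamma_{jm}$ is. Following Choi et al. (2010), Feng et al. (2021) enforced it by writing the principal component coefficients as

$$\gamma_{jm,kl}=\alpha_{jm,kl}\,\beta_{jk}\,\beta_{ml}. \tag{3}$$

For spaced eigenvalues and $b>a+1/2$, their main theorem states the rate $n^{-(a+2b-3)/(a+2b)}$ for an adaptive group Lasso estimator of $\gamma_{jm}$. They gave no lower bound.

Several later papers treat related models. Jin et al. (2023) studied a kernel method for a functional response and two independent interacting predictors. Chou and Chiou (2026) gave upper bounds for least squares on a rectangle of score products, with latent predictors. Gupta and Sivananthan (2025) proved matching bounds for polynomial regression on one bounded predictor. They assume a source condition and exact power decay of the spectrum of the joint operator of all monomials. In our setting the corresponding spectrum carries logarithmic factors, and terms of different orders have different rates. We know of no earlier determination of the minimax rate or constant for $\gamma_{jm}$ under (3).

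In this paper we obtain three results for one estimator, under conditions (C1)–(C5) of Sect. 3. Each holds for interactions of any fixed order.

1. Under moment, decay and covariance conditions, the minimax rate for $\gamma_{jm}$ is $n^{-(2b-1)/(a+2b)}\log n$ for all $a>1$ and $b>1/2$.
2. With Gaussian errors, spacing, $b>3/2$ and fading dependence, we find the minimax risk under (3) with bounded multipliers, as a functional of the two parents and up to a term of smaller order than the rate. The estimator attains it without knowing the parents. This is possible because the parents are easier to estimate than their child by a logarithmic factor.
3. If $a+2b>3$, exact selection is possible for squared signals of size $n^{-(4b-2)/(2a+4b-1)}$, up to logarithms. This level is far below the estimation error, and its exponent is optimal.

Several ingredients are known. Truncation to a hyperbolic cross is classical (Dũng et al., 2018), and it produces logarithmic factors in tensor product ANOVA (Lin, 2000). The reduction of a Gaussian hyperrectangle to bounded normal means is from Donoho et al. (1990). Sharp adaptation by means of a small validation sample appears in Rigollet and Tsybakov (2007). Comparisons of regularized covariance operators are standard (Caponnetto and De Vito, 2007), and Hucker and Wahl (2022) analysed prediction by principal components without spacing. The detection exponent, and the method for its lower bound, come from inverse problems with a known operator (Ingster et al., 2012, 2014). The work here lies in handling estimated tensor bases, dependent terms and unknown parents with no loss in the logarithm or the constant.

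Section 2 constructs the estimator, Sect. 3 states its properties, and Sect. 4 concludes. All proofs are in the appendices.

## 2 Estimation methodology

### 2.1 Functional principal component analysis

Fix $d\le p$, and let $\mathcal S$ consist of the nonempty subsets of $\{1,\dots,p\}$ with at most $d$ elements. The predictors $X_j$ are centred random elements of $L^2(\mathcal T)$. For $S\in\mathcal S$ write $s=|S|$ and $X_S=\bigotimes_{j\in S}X_j$. We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$, where

$$Y=\alpha_0+\sum_{S\in\mathcal S}\langle\theta_S,X_S\rangle+\varepsilon=\alpha_0+\langle\theta,Z\rangle+\varepsilon. \tag{4}$$

Here $\theta=(\theta_S)$ and $Z=(X_S)$ belong to $\mathbb H=\bigoplus_SL^2(\mathcal T^{|S|})$. Model (2) is the case $d=2$, with $\theta_{\{j\}}=\beta_j$ and $\theta_{\{j,m\}}=\gamma_{jm}$. We call $\theta$ strongly hereditary if $\mathcal A=\{S:\theta_S\ne0\}$ contains all nonempty subsets of its members.

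Let $\Sigma_j$ be the covariance operator of $X_j$, with nonincreasing eigenvalues $\tau_{jl}$, an orthonormal basis of eigenfunctions $\phi_{jl}$, and scores $\xi_{jl}=\langle X_j,\phi_{jl}\rangle$. Put $\beta_{jl}=\langle\beta_j,\phi_{jl}\rangle$. For $k\in\mathbb N^S$ define

$$[k]=\prod_{j\in S}k_j,\quad \phi_{S,k}=\bigotimes_{j\in S}\phi_{jk_j},\quad \tau_{S,k}=\prod_{j\in S}\tau_{jk_j},\quad \xi_{S,k}=\prod_{j\in S}\xi_{jk_j},\quad \theta_{S,k}=\langle\theta_S,\phi_{S,k}\rangle .$$

Let $D_S=\bigotimes_{j\in S}\Sigma_j$ and $D=\bigoplus_SD_S$, and let $\Gamma$ be the covariance operator of $Z$.

The quantities $\hat\tau_{S,k}$, $\hat\phi_{S,k}$ and $\hat D$ are defined in the same way from $\hat\Sigma_j=n^{-1}\sum_iX_{ij}\otimes X_{ij}$. Let $\hat\Pi_{S,K}$ be the projection onto the span of $\{\hat\phi_{S,k}:[k]\le K\}$. The index set $\{[k]\le K\}$ is a hyperbolic cross.

### 2.2 Model estimation

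Put $L=\lceil\log n\rceil$ and $M=\lfloor n^{1/2}L^{-d}\rfloor$. Let $\hat\Pi=\sum_S\hat\Pi_{S,M}$, with range $\hat V$. Split the sample into parts $I_1,I_2,I_3$ of sizes $n_2=n_3=\lfloor n/L\rfloor$ and $n_1=n-2n_2$. Define the pilot estimators

$$\tilde\theta^{(\ell)}=\arg\min_{x\in\hat V}\ \min_{\alpha\in\mathbb R}\sum_{i\in I_\ell}\big(Y_i-\alpha-\langle x,Z_i\rangle\big)^2,\qquad \tilde\theta^{(\ell)}_{S,k}=\langle\tilde\theta^{(\ell)},\hat\phi_{S,k}\rangle. \tag{5}$$

These fits are deliberately too large, so that the truncation bias of one term has a negligible effect on the others.

We shrink the first pilot with the minimax rule for a bounded normal mean. Let $r(h,v)$ be the minimax mean squared error for estimating $\mu\in[-h,h]$ from one $N(\mu,v^2)$ observation. We use two known facts (Bickel, 1981; Donoho et al., 1990):

- For each $t\ge0$ there is a symmetric prior on $[-t,t]$ whose Bayes risk is $r(t,1)$ and whose posterior mean $\delta_t$ is minimax.
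- $r(t,1)\to1$ as $t\to\infty$.

Let $\mathcal K=\{1,2,4,\dots\}\cap[1,M]$ and $\mathcal H=\{i/L^2:1\le i\le L^3\}$. The candidates for $\theta_S$ are zero and the following functions, each with a cutoff $K\in\mathcal K$.

The *linear candidates* are $2^{-m}\hat\Pi_{S,K}\tilde\theta^{(1)}$, for $m=0,\dots,2L$.

The *nonlinear candidates* are

$$g=\sum_{[k]\le K}\sigma_k'\,f_k\big(\tilde\theta^{(1)}_{S,k}/\sigma_k'\big)\,\hat\phi_{S,k},\qquad \sigma_k'=\sigma'(n\hat\tau_{S,k})^{-1/2}. \tag{6}$$

Here $f_k=\delta_{h_k'/\sigma_k'}$ if $h_k'\le T\sigma_k'$, and $f_k$ is the identity otherwise. The bounds $h_k'$ have one of the two forms

$$h_k'=B'[k]^{-b'}\qquad\text{or}\qquad h_k'=B'\prod_{j\in S}\big|\tilde\theta^{(3)}_{\{j\},k_j}\big|\,1\{k_j\le K'\}. \tag{7}$$

The parameters range over $\sigma',B',b'\in\mathcal H$, $K'\in\mathcal K$ and $T\in\{1,\dots,L\}$. In the second form, an interaction inherits its shrinkage from its estimated parents. For large $n$ there are at most $2L^{11}$ candidates.

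### 2.3 Tuning parameter selection

Set $\operatorname{pen}(0)=0$ for the zero candidate. For a candidate $g$ with cutoff $K$, set

$$\operatorname{pen}(g)=\frac{L^{14}}{n\min_{[k]\le K}\hat\tau_{S,k}}.$$

We compare candidates by

$$\operatorname{CV}(g)=\|g\|^2-2\langle g,\tilde\theta^{(2)}\rangle+\operatorname{pen}(g). \tag{8}$$

Up to logarithms, the penalty is the variance of a single coefficient. It is therefore negligible beside the risk at the optimal cutoff.

### 2.4 Computational algorithm

**Step 1.** Compute the empirical eigenpairs from the whole sample.

**Step 2.** Compute the three pilots (5).

**Step 3.** For each $S$, let $\hat g_S$ be a candidate minimizing (8). If $\hat g_S\ne0$, put $\hat\theta_S=\hat g_S$.

**Step 4.** If $\hat g_S=0$ but $\hat g_{S'}\ne0$ for some $S'\supset S$, put $\hat\theta_S=\hat\Pi_{S,1}\tilde\theta^{(1)}$, or $n^{-1}\hat\phi_{S,(1,\dots,1)}$ if that projection vanishes. Set all remaining terms to zero.

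If a step is undefined because of a singular matrix or a small $n$, put $\hat\theta=0$. The estimator is always strongly hereditary. We write $\hat{\mathcal A}=\{S:\hat\theta_S\neq0\}$.

## 3 Asymptotic properties

Fix $a>1$, $b>1/2$, $C_0\ge1$ and constants $B_S>0$. None of these is known to the estimator. Put

$$q=a+2b,\qquad \psi_S=n^{-(2b-1)/q}(\log n)^{s-1},\qquad \Theta=\{\theta:|\theta_{S,k}|\le B_S[k]^{-b}\text{ for all }S,k\}.$$

The intercept is unrestricted. Our conditions are as follows.

**(C1)** $E\xi_{S,k}^4\le C_0\tau_{S,k}^2$ for all $S,k$. Given the predictors, $\varepsilon$ has mean zero and variance at most $C_0$.

**(C2)** $C_0^{-1}l^{-a}\le\tau_{jl}\le C_0l^{-a}$ for all $j,l$, and $\theta\in\Theta$.

**(C3)** $C_0^{-1}D\le\Gamma\le C_0D$. Equivalently, $\Gamma=D^{1/2}\Xi D^{1/2}$ with $C_0^{-1}I\le\Xi\le C_0I$.

**(C4)** $\varepsilon\sim N(0,\sigma^2)$ with $\sigma>0$, independently of the predictors.

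**(C5)** $b>3/2$ and $\tau_{jl}-\tau_{j,l+1}\ge C_0^{-1}l^{-a-1}$ for all $j,l$. For each $S$, $\|(\Xi-I)\phi_{S,k}\|\to0$ as $\min_{j\in S}k_j\to\infty$.

The class $\Theta$ covers (3) with bounded multipliers $\alpha_{jm,kl}$. Feng et al. (2021) use this boundedness in the proof of their Lemma 1(iii), where they also factorize cross moments as under independence. Their listed conditions do not restrict dependence, but some restriction is necessary, since $X_1=X_2$ makes the model unidentifiable.

For independent predictors $\Xi=I$. In that case their conditions, with bounded multipliers, imply (C1)–(C3) and (C5).

Dependent predictors are also allowed. Let $d=2$, and let the predictors be jointly Gaussian with correlation operator $I+R\ge cI$, $c>0$. By Isserlis' formula, $\Xi$ is the direct sum of $I+R$ and the compression of $(I+R)\otimes(I+R)$ to the span of the vectors $(\phi_{jk}\otimes\phi_{ml}+\phi_{ml}\otimes\phi_{jk})/\sqrt2$, $j<m$. Since $I+R\le pI$, (C3) holds. The moment bound in (C1) follows from the Cauchy–Schwarz inequality, and the last part of (C5) holds whenever $R$ is compact.

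**Theorem 1** *Let $S\in\mathcal S$.*

*(i) Uniformly over all models satisfying (C1)–(C3),*

$$\|\hat\theta_S-\theta_S\|^2=O_p(\psi_S).$$

*(ii) Assume (C1)–(C4). Fix the law of the predictors, $\sigma$, and all coefficient functions other than $\theta_S$. There is $c>0$ such that every sequence of estimators $\check\theta_S$ satisfies*

$$\sup_{\alpha_0,\theta_S}P\big(\|\check\theta_S-\theta_S\|^2>c\psi_S\big)\to1 .$$

*Moreover, this probability has upper limit one at some $(\alpha_0,\theta_S)$ that does not depend on $n$ and has $|\theta_{S,k}|=B_S[k]^{-b}$ for all $k$.*

In all our lower bounds one may take the proper subsets of $S$ to be active and all other terms besides $S$ to be zero. The bounds therefore hold within strongly hereditary models.

For model (2), Theorem 1 gives the optimal rates

$$\|\hat\beta_j-\beta_j\|^2=O_p\big(n^{-\frac{2b-1}{a+2b}}\big),\qquad \|\hat\gamma_{jm}-\gamma_{jm}\|^2=O_p\big(n^{-\frac{2b-1}{a+2b}}\log n\big).$$

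The interaction rate of Feng et al. (2021) is $n^{(2-a)/q}/\log n$ times ours. For $1<a<2$ the gain is polynomial.

For $a\ge2$, no estimator has their rate, even pointwise. To see this, apply part (ii) to independent Gaussian predictors with $\tau_{jl}=l^{-a}$, $\beta_{jl}=l^{-b}$ and $\alpha_{jm,kl}=\pm1$, which satisfy their conditions. The same example contradicts their general bound $O_p(K^3/n+K^{2-4b})$, for every admissible $(a,b)$, at the permitted cutoff $K\asymp n^{1/(4b+1)}$. Indeed, $3/(4b+1)<(a+1)/q$.

We next find the risk itself. Let $h=(h_k)$ be one of the sequences

$$\text{(a)}\quad h_k=B_S[k]^{-b},\qquad\qquad\text{(b)}\quad h_k=A\prod_{j\in S}|\beta_{jk_j}|\quad(s\ge2),$$

where $A=B_S/\prod_{j\in S}B_{\{j\}}$. For pairs, the constraint $|\theta_{S,k}|\le h_k$ in case (b) is exactly (3) with $|\alpha_{jm,kl}|\le A$. Define

$$\sigma_k=\sigma(n\tau_{S,k})^{-1/2},\qquad R_n(h)=\sum_{k\in\mathbb N^S}r(h_k,\sigma_k).$$

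**Theorem 2** *Assume (C1)–(C5), and fix $\sigma$ and the law of the predictors. In both cases (a) and (b), the following hold for every $\epsilon>0$.*

*(i) Uniformly over $\theta\in\Theta$ with $|\theta_{S,k}|\le h_k$ for all $k$,*

$$P\big(\|\hat\theta_S-\theta_S\|^2>R_n(h)+\epsilon\psi_S\big)\to0 .$$

*(ii) For any given values of the other coefficient functions,*

$$\inf_{\check\theta_S}\ \sup_{\alpha_0,\ |\theta_{S,k}|\le h_k}P\big(\|\check\theta_S-\theta_S\|^2>R_n(h)-\epsilon\psi_S\big)\to1 .$$

The competitors in (ii) may know the parents, the bound $A$, the noise level and the law of the predictors. None of this knowledge helps at the scale $\psi_S$. If the parents are so sparse or smooth that $R_n(h)=o(\psi_S)$, the theorem says only that the loss is $o_p(\psi_S)$. In regular cases the constant is explicit.

**Corollary 1** *In Theorem 2, suppose that $l^a\tau_{jl}\to t_j$ and $h_k=B_S[k]^{-b}\prod_{j\in S}1\{k_j\in E_j\}$, where $E_j\subset\mathbb N$ has natural density $\pi_j>0$. Then*

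$$\frac{R_n(h)}{\psi_S}\to\frac{\prod_{j\in S}\pi_j}{(s-1)!\,q^{s-1}}\;B_S^{2(a+1)/q}\Big(\frac{\sigma^2}{\prod_{j\in S}t_j}\Big)^{(2b-1)/q}\int_0^\infty r(x^{-b},x^{a/2})\,dx .$$

Taking $E_j=\mathbb N$ gives the minimax constant over $\Theta$. Taking $|\beta_{jl}|=B_{\{j\}}l^{-b}1\{l\in E_j\}$ shows how the risk is inherited. For example, if every second coefficient of both parents vanishes, the minimax risk of their interaction is divided by four.

For variable selection, put $\rho_n=n^{-(4b-2)/(2q-1)}$.

**Theorem 3** *Assume (C1)–(C3) and $a+2b>3$.*

*(i) Uniformly over strongly hereditary $\theta$, $P(\hat{\mathcal A}\subset\mathcal A)\to1$. If also $\|\theta_S\|^2\ge L^{d+7}\rho_n$ for every inclusion-maximal $S\in\mathcal A$, then $P(\hat{\mathcal A}=\mathcal A)\to1$ uniformly.*

*(ii) Assume also (C4), and fix $\sigma$, the law of the predictors and all terms other than $\theta_S$. Let $0<x_n=o(\rho_n)$. For any tests of $\theta_S=0$ against $\|\theta_S\|^2\ge x_n$ within $\Theta$, the sum of the two maximal error probabilities has lower limit at least one.*

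The first assertion is the conclusion of Theorem 2 of Feng et al. (2021), here for our estimator. The remaining assertions determine, up to logarithms, how strong a term must be in order to be retained.

## 4 Conclusion

Under (C1)–(C3), each additional predictor in an interaction costs exactly one logarithmic factor in the minimax rate. Under (C1)–(C5) and multiplicative heredity, the risk at that scale is an explicit functional of the parents, and it is attained adaptively.

The results are asymptotic statements in probability, for fixed $p$ and fully observed curves. The grids and powers of $L$ were chosen to keep the proofs short, and we make no claim about finite sample performance. Growing $p$, the constant without spacing, and the exact logarithm in the selection threshold are not settled here.

## References

Bickel, P. J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *The Annals of Statistics, 9,* 1301–1309.

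Caponnetto, A., De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Foundations of Computational Mathematics, 7,* 331–368.

Choi, N. H., Li, W., Zhu, J. (2010). Variable selection with the strong heredity constraint and its oracle property. *Journal of the American Statistical Association, 105,* 354–364.

Chou, C.-C., Chiou, J.-M. (2026). Functional regression with interacting latent mean and variance processes. arXiv:2611.16842.

Donoho, D. L., Liu, R. C., MacGibbon, B. (1990). Minimax risk over hyperrectangles, and implications. *The Annals of Statistics, 18,* 1416–1437.

Dũng, D., Temlyakov, V., Ullrich, T. (2018). *Hyperbolic cross approximation*. Cham: Birkhäuser.

Feng, S., Zhang, M., Tong, T. (2021). Variable selection for functional linear models with strong heredity constraint. *Annals of the Institute of Statistical Mathematics*. doi:10.1007/s10463-021-00798-z.

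Gupta, N., Sivananthan, S. (2025). Convergence analysis of function-on-function polynomial regression model. arXiv:2512.00549.

Hall, P., Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *The Annals of Statistics, 35,* 70–91.

Hucker, L., Wahl, M. (2022). A note on the prediction error of principal component regression in high dimensions. arXiv:2212.04959.

Ingster, Y. I., Laurent, B., Marteau, C. (2014). Signal detection for inverse problems in a multidimensional framework. arXiv:1402.4773.

Ingster, Y. I., Sapatinas, T., Suslina, I. A. (2012). Minimax signal detection in ill-posed inverse problems. *The Annals of Statistics, 40,* 1524–1549.

Jin, H., Sun, X., Du, P. (2023). Optimal function-on-function regression with interaction between functional predictors. *Statistica Sinica, 33,* 1047–1068.

Lin, Y. (2000). Tensor product space ANOVA models. *The Annals of Statistics, 28,* 734–755.

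Meister, A. (2011). Asymptotic equivalence of functional linear regression and a white noise inverse problem. *The Annals of Statistics, 39,* 1471–1495.

Mostafaiy, B. (2026). Spectral regularization in multiple functional linear regression. arXiv:2612.20763.

Rigollet, P., Tsybakov, A. B. (2007). Linear and convex aggregation of density estimators. *Mathematical Methods of Statistics, 16,* 260–280.

Usset, J., Staicu, A. M., Maity, A. (2016). Interaction models for functional regression. *Computational Statistics & Data Analysis, 94,* 317–329.

Yao, F., Müller, H. G. (2010). Functional quadratic regression. *Biometrika, 97,* 49–64.

## Appendix A: Proofs of theorems

The proofs use Lemmas 1–8 of Appendix B. Throughout, $n$ is large, "w.h.p." means with probability tending to one, and $c,C$ are positive constants. Put

$$N=n^{1/q},\qquad \lambda=M^{-a},\qquad \eta=L^{-1/4},\qquad m_k=\min\{[k]^{-2b},[k]^a/n\}.$$

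Then $N^{1-2b}=N^{a+1}/n$ and $\psi_S\asymp N^{1-2b}L^{s-1}$. Since $q>2$, we have $NL=o(M)$.

Let $\hat\Gamma_\ell$ be the sample covariance of $Z$ in $I_\ell$, with divisor $n_\ell$, and let $G_\ell=\hat\Pi\hat\Gamma_\ell\hat\Pi$, acting on $\hat V$. Upper bounds are derived on the high-probability events of the lemmas.

We also need some elementary properties of $r$. It is homogeneous of degree two, nondecreasing in $h$, and at most $\min(h^2,v^2)$. It is nondecreasing in $v$, because noise can be added to the observation. For $h'>h>0$ it follows that $r(h',v)^{1/2}\le(h'/h)\,r(h,v)^{1/2}$. Hence, for all $h,h'\ge0$,

$$r(h',v)^{1/2}\le r(h,v)^{1/2}+|h'-h|. \tag{A.1}$$

In particular $r$ is continuous. The rule $\delta_t$ is odd and bounded by $t$. It is $t^2$-Lipschitz, since its derivative is a posterior variance.

### A.1 Proof of Theorem 1

For part (i), take $K\in\mathcal K\cap[N,2N)$ and $g=\hat\Pi_{S,K}\tilde\theta^{(1)}$. In the notation of Lemma 4,

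$$\|g-\theta_S\|\le\|\theta_S-\hat\Pi_{S,K}\theta_S\|+\|u_1\|+\|\hat\Pi_{S,K}w_1\| .$$

The first term is $O_p(\psi_S^{1/2})$ by Lemma 3 with small $\epsilon$, since $3-2b<a+1$. The other two are $O_p(\psi_S^{1/2})$ by Lemma 4. Lemma 5 transfers the bound to $\hat\theta_S$.

For part (ii), put $\theta_{S,k}=\omega_kB_S[k]^{-b}$ with independent uniform signs $\omega_k$, and $\alpha_0=-E\langle\theta_S,X_S\rangle$, the expectation being over $X_S$. This prior does not depend on $n$. Reveal the signs outside $\mathcal B=\{N<[k]\le2N\}$. By Lemma 1, $|\mathcal B|\asymp NL^{s-1}$.

Lemma 7 reduces the problem to independent Gaussian observations with variances $\sigma_k^2/(2C_0)\asymp N^{-2b}$, $k\in\mathcal B$. The signals have size of order $N^{-b}$, so each coordinate has Bayes risk at least $cN^{-2b}$. The total Bayes risk is thus at least a constant multiple of $\psi_S$. By Lemma 8, for small enough $c>0$,

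$$E_\omega P_\omega\big(\|\check\theta_S-\theta_S\|^2\le c\psi_S\big)\le2e^{-c|\mathcal B|}+o(1)\to0.$$

This proves the first assertion. By Fatou's lemma, the inner probability has lower limit zero for almost every $\omega$, which proves the second. □

### A.2 Proof of Theorem 2

*Part (i).* Fix an integer $T\ge1$. Constants may depend on $T$. Take $K\in\mathcal K\cap[NL,2NL)$, and let all sums run over $[k]\le K$. The candidates do not depend on the signs of the eigenfunctions, so we may assume $\langle\hat\phi_{jl},\phi_{jl}\rangle\ge0$.

**Step 1: choice of a candidate.** Take $\sigma'\in\mathcal H$ within $L^{-2}$ of $\sigma$. By Lemma 2, $\sigma_k'=(1+o(1))\sigma_k$ uniformly in $k$. We choose $h'$ in (7) and nonrandom numbers $h_k^*$ such that

$$h_k\le h_k^*\le(1+o(1))h_k,\qquad \sum(h_k'-h_k^*)^2=o_p(\psi_S). \tag{A.2}$$

In case (a), use the first form of (7) with $B'\in[B_S,B_S+L^{-2}]$ and $b'\in[b-L^{-2},b]$, and put $h^*=h'$. Then (A.2) holds because $[k]^{1/L^2}\le e^{1/L}$.

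In case (b), use the second form with $B'\in[A,A+L^{-2}]$ and $K'\asymp(n/L)^{1/q}$. Put $h_k^*=B'\prod_j|\beta_{jk_j}|$. The $\ell_2$ distance between the sequences $(\tilde\theta^{(3)}_{\{j\},l}1\{l\le K'\})_l$ and $(\beta_{jl})_l$ is at most

$$\Big\|\beta_j-\sum_{l\le K}\beta_{jl}\hat\phi_{jl}\Big\|+\|u_3\|+\|\hat\Pi_{\{j\},K'}w_3\|+C(K')^{1/2-b}.$$

By Lemmas 4 and 6, its square is $O_p(N^{1-2b}L^{(2b-1)/q})$. This is $o_p(\psi_S)$, because $(2b-1)/q<1\le s-1$. Replacing the factors of the tensor product one at a time gives (A.2).

Let $g$ be the resulting candidate (6), and put $m_k'=\min(h_k',\sigma_k')^2$. Then $m_k'\le Cm_k+2(h_k'-h_k^*)^2$. By Lemma 1(iii),

$$\sum m_k'=O_p(\psi_S),\qquad \max m_k'=o_p(\psi_S). \tag{A.3}$$

Considering the two cases in the definition of $f_k$, we see that its Lipschitz constant $\kappa_k$ satisfies $\kappa_k\le T^2$ and $\kappa_k^2\sigma_k'^2\le T^4m_k'$.

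**Step 2: replacing the noise by independent noise.** Let $E'$ denote expectation given all predictors and the responses in $I_3$. On $\hat V$ put $W=\hat D^{-1/2}G_1\hat D^{-1/2}$. Its spectrum lies in $[C^{-1},C]$ by Lemma 2. By (C4) and Lemma 4,

$$w_1=\sigma n_1^{-1/2}\hat D^{-1/2}W^{-1/2}z,$$

where $z$ is conditionally standard normal on $\hat V$. Write $z_k=\langle z,\hat\phi_{S,k}\rangle$ and $\zeta_k=\langle w_1,\hat\phi_{S,k}\rangle-\sigma_k'z_k$. Since $|x^{-1/2}-1|\le C|x-1|$ on the spectrum of $W$,

$$E'\zeta_k^2\le C\sigma_k'^2\big\{o(1)+\|(W-I)\hat\phi_{S,k}\|^2\big\}.$$

Let $F=D^{1/2}\hat D^{-1/2}:\hat V\to\mathbb H$. Lemma 2(iii) gives $F^*F=I+O(\eta)$ and $W=F^*\Xi F+O(\eta)$ in operator norm. Hence $W-I=F^*(\Xi-I)F+O(\eta)$. Also

$$\langle F\hat\phi_{S,k},\phi_{S,k}\rangle=(\tau_{S,k}/\hat\tau_{S,k})^{1/2}\langle\hat\phi_{S,k},\phi_{S,k}\rangle,$$

so $\|F\hat\phi_{S,k}-\phi_{S,k}\|^2=\|\hat\phi_{S,k}-\phi_{S,k}\|^2+O(\eta)$. With $\chi_k$ from Lemma 6, we obtain

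$$\|(W-I)\hat\phi_{S,k}\|^2\le C\min\big\{1,\ \eta+\chi_k^2+\|(\Xi-I)\phi_{S,k}\|^2\big\}.$$

Now $\max_kE\chi_k^2\le CK^{a+2}/n\to0$. By (C5) and Lemma 1(iii), $\sum m_k\|(\Xi-I)\phi_{S,k}\|^2=o(\psi_S)$. Combining these facts with the bound on $m_k'$, (A.2) and Markov's inequality gives

$$\sum\kappa_k^2\zeta_k^2=o_p(\psi_S). \tag{A.4}$$

**Step 3: the loss.** Let $\theta_k'$ be the point of $[-h_k',h_k']$ nearest to $\theta_{S,k}$, so that $|\theta_k'-\theta_{S,k}|\le|h_k'-h_k^*|$. Define

$$\theta^\circ=\sum\theta_k'\hat\phi_{S,k},\qquad g^\circ=\sum\sigma_k'f_k(\theta_k'/\sigma_k'+z_k)\hat\phi_{S,k}.$$

By Lemma 6 and (A.2), $\|\theta^\circ-\theta_S\|^2=o_p(\psi_S)$. Moreover,

$$\tilde\theta^{(1)}_{S,k}-\theta_k'-\sigma_k'z_k=\langle\theta_S-\theta^\circ+u_1,\hat\phi_{S,k}\rangle+\zeta_k .$$

The Lipschitz bounds, Lemma 4 and (A.4) therefore give $\|g-g^\circ\|^2=o_p(\psi_S)$.

Under $E'$, the quantity $\|g^\circ-\theta^\circ\|^2$ is a sum of independent terms. If $h_k'\le T\sigma_k'$, the $k$th term has mean at most $r(h_k',\sigma_k')$ and is bounded by $4h_k'^2$. Otherwise it equals $\sigma_k'^2z_k^2$, with mean $\sigma_k'^2\le r(h_k',\sigma_k')/r(T,1)$. In both cases its second moment is at most $Cm_k'^2$. By (A.3), the conditional variance of the sum is $o_p(\psi_S^2)$.

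By (A.1), (A.2), homogeneity and $R_n(h)\le C\psi_S$, we have $\sum r(h_k',\sigma_k')\le R_n(h)+o_p(\psi_S)$. Chebyshev's inequality now yields

$$\|g-\theta_S\|^2\le R_n(h)/r(T,1)+o_p(\psi_S).$$

Lemma 5 gives the same bound for $\hat\theta_S$. The bound $R_n(h)\le C\psi_S$ does not involve $T$, and $r(T,1)\to1$, so a large $T$ proves part (i).

*Part (ii).* By Lemma 1(iii), we can fix $T\ge2$ such that the indices outside $\mathcal B=\{N/T<[k]\le TN\}$ contribute at most $\epsilon\psi_S/2$ to $R_n(h)$. Set $\theta_{S,k}=0$ outside $\mathcal B$. For $k\in\mathcal B$, draw $\theta_{S,k}/\sigma_k$ independently from the least favourable prior on $[-h_k/\sigma_k,h_k/\sigma_k]$.

Condition on predictors in the event of Lemma 7, and represent the estimator as a randomized function of $y$. Let $P_U$ be the joint law of the parameter, $y$ and the estimate. Let $P_I$ be the law obtained by replacing $U$ with $I$ and keeping the same randomized rule. Let $\mathcal E$ be the event that the loss is at most $R_n(h)-\epsilon\psi_S$.

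Under $P_I$ the Bayes risk is at least $R_n(h)-\epsilon\psi_S/2$. On $\mathcal B$ we have $h_k\le CN^{-b}$, and $\psi_S\asymp|\mathcal B|N^{-2b}$. Lemma 8 with $x=\epsilon\psi_S/4$ gives $P_I(\mathcal E)\le2e^{-c|\mathcal B|}$. On the other hand,

$$\operatorname{KL}(P_U,P_I)=\tfrac12\operatorname{tr}(U^{-1}-I+\log U)\le C\|U-I\|_{\rm HS}^2=o(|\mathcal B|).$$

The last step uses Lemma 7, (C5) and Lemma 1(iii), together with $m_k\asymp N^{-2b}$ on $\mathcal B$. By the data processing inequality,

$$P_U(\mathcal E)\le\frac{\operatorname{KL}(P_U,P_I)+\log2}{\log\{1/P_I(\mathcal E)\}}\to0,$$

uniformly over estimators. □

### A.3 Proof of Corollary 1

Put $t_S=\prod_jt_j$, $N_0=(nt_SB_S^2/\sigma^2)^{1/q}$ and $x_k=[k]/N_0$. By Lemma 1(iii), indices with $\min_jk_j\le k_0$ are negligible for every fixed $k_0$. By monotonicity and homogeneity of $r$, we may therefore replace $\tau_{S,k}$ with $t_S[k]^{-a}$ at a cost of $o(\psi_S)$. This gives

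$$R_n(h)=B_S^2N_0^{-2b}\sum_{k\in\prod_jE_j}r(x_k^{-b},x_k^{a/2})+o(\psi_S).$$

By Lemma 1(i), the counting measure of the points $x_k$, divided by $N_0(\log N_0)^{s-1}\prod_j\pi_j/(s-1)!$, converges weakly to Lebesgue measure on each interval $[1/T,T]$. The integrand is continuous, and Lemma 1(iii) controls the remainder as $T\to\infty$. Substituting $N_0$ and using $\log N_0\sim q^{-1}\log n$ gives the formula. □

### A.4 Proof of Theorem 3

*Part (i).* By Lemma 4, $\|\hat D^{1/2}u_\ell\|^2\le1/n$ w.h.p. Hence every candidate satisfies $|\langle g,u_2\rangle|\le L^{-7}\|g\|\operatorname{pen}(g)^{1/2}$. Combine this with (B.4), taking zero as the reference candidate. W.h.p., for all candidates $g$,

$$\big|\operatorname{CV}(g)-\{\|g\|^2-2\langle g,\theta_S\rangle+\operatorname{pen}(g)\}\big|\le\tfrac34\{\|g\|^2+\operatorname{pen}(g)\}. \tag{A.5}$$

If $\theta_S=0$, every nonzero candidate then has $\operatorname{CV}(g)>0=\operatorname{CV}(0)$, so $\hat g_S=0$. By heredity of $\theta$, Step 4 of the algorithm adds only active terms. Thus $\hat{\mathcal A}\subset\mathcal A$ w.h.p.

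Now suppose $x=\|\theta_S\|^2\ge L^{d+7}\rho_n$. Take $K\in\mathcal K$ with $K\asymp n^{2/(2q-1)}$, so that

$$\rho_n\asymp K^{1-2b}\asymp K^{a+1/2}/n.$$

Since $3-2b<a+1/2$, Lemma 3 gives $\|\theta_S-\hat\Pi_{S,K}\theta_S\|^2\le CL^{d-1}\rho_n=o(x)$. Put $v=\hat\Pi_{S,K}\tilde\theta^{(1)}$. By Lemma 4,

$$\langle v,\theta_S\rangle=(1-o(1))x+O_p\big((xK^a/n)^{1/2}\big),\qquad \|v-\hat\Pi_{S,K}\theta_S\|^2=O_p(K^{a+1}L^{d-1}/n).$$

So w.h.p. $\langle v,\theta_S\rangle\ge x/2$ and $\|v\|^2\le V$, where $V=2x+L^dK^{a+1}/n$.

Because $cK^{-1/2}\le x/V\le1/2$, some $m\in\{0,\dots,2L\}$ satisfies $x/(8V)<2^{-m}\le x/(4V)$. By (A.5),

$$\operatorname{CV}(2^{-m}v)\le2^{1-2m}V-2^{-m}x+CL^{14}K^a/n\le-\frac{x^2}{16V}+CL^{14}K^a/n .$$

Furthermore,

$$\frac{x^2}{V}\ge\min\Big\{\frac x4,\ \frac{nx^2}{2L^dK^{a+1}}\Big\}\ge cL^{d+14}K^a/n.$$

The criterion is thus negative at this candidate, and $\hat g_S\ne0$. All maximal members of $\mathcal A$ are selected w.h.p., and Step 4 supplies their subsets.

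*Part (ii).* Take $K=\lceil n^{2/(2q-1)}\rceil$ and $\mathcal B=\{(l,1,\dots,1):K<l\le2K\}$. Let $\theta_{S,k}=\pm(x_n/K)^{1/2}$ on $\mathcal B$, with independent uniform signs, and let it be zero elsewhere. Then $\|\theta_S\|^2=x_n$, and $\theta\in\Theta$ because $x_n/K=o(K^{-2b})$.

In the independent experiment of Lemma 7, the $\chi^2$ divergence of this mixture from the null is

$$\prod_{k\in\mathcal B}\cosh\Big(\frac{2C_0x_n}{K\sigma_k^2}\Big)-1\le\exp\big(Cx_n^2n^2K^{-2a-1}\big)-1\le\exp(Cx_n^2/\rho_n^2)-1\to0 .$$

The total variation distance in the original experiment therefore tends to zero. □

## Appendix B: Some lemmas and their proofs

Lemmas 2–7 assume (C1)–(C3). The bounds in Lemmas 2–5 are uniform over all models satisfying these conditions.

**Lemma 1** *(i) If the sets $E_j$ have densities $\pi_j>0$, then*

$$\#\Big\{k\in\prod_{j\in S}E_j:[k]\le x\Big\}\sim\frac{x(\log x)^{s-1}}{(s-1)!}\prod_{j\in S}\pi_j .$$

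*(ii) For $x\ge1$ and fixed $u>1$,*

$$\sum_{[k]\le x}[k]^a\le Cx^{a+1}\log^{s-1}(ex),\qquad \sum_{[k]>x}[k]^{-u}\le Cx^{1-u}\log^{s-1}(ex),\qquad \sum_{[k]\le x}[k]^{-1}\le\log^s(ex).$$

*(iii) We have $\sum_km_k\le C\psi_S$ and $\max_km_k\le N^{-2b}$. For fixed $k_0$ and $T\ge2$,*

$$\sum_{\min_jk_j\le k_0}m_k=o(\psi_S),\qquad \limsup_n\ \psi_S^{-1}\sum_{[k]\notin(N/T,\,TN]}m_k\le C(T^{-a-1}+T^{1-2b}),$$

*where $C$ does not depend on $T$.*

**Proof.** Part (i) is the definition of density when $s=1$. For $s\ge2$, sum the count for $s-1$ indices, evaluated at $x/l$, over the last index $l\in E_j$. Terms with $x/l$ bounded contribute $O(x)$. Partial summation gives

$$\sum_{l\in E_j,\,l\le x}l^{-1}\log^{s-2}(x/l)\sim\pi_j(\log x)^{s-1}/(s-1),$$

which completes the induction.

The first two bounds in (ii) follow from (i) by summing over dyadic ranges of $[k]$. The third sum is at most $(\sum_{l\le x}1/l)^s$.

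In (iii), the bound on the maximum is immediate. The full sum and the last sum follow from (ii), applied at $N$, $N/T$ and $TN$. If one index is fixed, the remaining sum is $O(N^{1-2b}L^{s-2})$ for $s\ge2$ and $O(1/n)$ for $s=1$. Both are $o(\psi_S)$. □

**Lemma 2** *The following hold w.h.p.*

*(i) $\hat\tau_{S,k}=(1+O(\eta))\tau_{S,k}$ uniformly for $[k]\le M$, and $\hat\tau_{S,k}\le C\min([k],M)^{-a}$ for all $k$.*

*(ii) $D+\mu\le2(\hat D+\mu)$ for all $\mu\ge\lambda$, and $\hat\Gamma_\ell\le C(\hat D+\lambda)$.*

*(iii) For all $x\in\hat V$,*

$$|\langle x,(\hat D-D)x\rangle|+|\langle x,(\hat\Gamma_\ell-\Gamma)x\rangle|\le C\eta\langle x,\hat Dx\rangle .$$

*In particular, $C^{-1}\hat D\le G_\ell\le C\hat D$ on $\hat V$.*

**Proof.** By Minkowski's inequality, (C1) and Lemma 1, for $K\ge1$,

$$\big\{E\|(D_S+K^{-a})^{-1/2}X_S\|^4\big\}^{1/2}\le C\sum_k\frac{\tau_{S,k}}{\tau_{S,k}+K^{-a}}\le CK\log^{s-1}(eK).$$

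Write $\Delta_j=\hat\Sigma_j-\Sigma_j$. The variance formula for a mean of independent Hilbert–Schmidt operators gives

$$E\big\|(\Sigma_j+K^{-a})^{-1/2}\Delta_j(\Sigma_j+K^{-a})^{-1/2}\big\|_{\rm HS}\le CKn^{-1/2}. \tag{B.1}$$

Similarly, with $J=(D+\lambda)^{-1/2}$,

$$E\|J(\hat\Gamma_\ell-\Gamma)J\|_{\rm HS}\le\big\{E\|J(Z-EZ)\|^4/n_\ell\big\}^{1/2}+E\|JZ\|^2/n_\ell\le CML^{d-1}n_\ell^{-1/2}\le CL^{-1/2}.$$

The second summand accounts for the sample mean. By Markov's inequality, w.h.p.

$$\pm\Delta_j\le\eta(\Sigma_j+\lambda),\qquad \pm(\hat\Gamma_\ell-\Gamma)\le\eta(D+\lambda). \tag{B.2}$$

The min–max principle gives $|\hat\tau_{jl}-\tau_{jl}|\le\eta(\tau_{jl}+\lambda)$. Part (i) follows by taking products, since $\prod_j\min(k_j,M)\ge\min([k],M)$.

Next, take tensor products of the inequalities $\hat\Sigma_j\le(1+\eta)\Sigma_j+\eta\lambda$, and of $(1-\eta)\Sigma_j\le\hat\Sigma_j+\eta\lambda$. All factors are positive and bounded, so

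$$\pm(\hat D-D)\le C\eta(D+\lambda).$$

With (B.2) and (C3), this proves (ii). By (i), $\lambda\|x\|^2\le C\langle x,\hat Dx\rangle$ on $\hat V$, and (iii) follows. □

The next lemma takes the place of eigenvalue spacing. It compares only eigenvalues whose ratio is at least two.

**Lemma 3** *For each $\epsilon>0$, w.h.p., for all $S$ and $1\le K\le M$,*

$$\|\theta_S-\hat\Pi_{S,K}\theta_S\|^2\le CK^{1-2b}L^{s-1}+n^{\epsilon-1}(1+K^{3-2b}).$$

**Proof.** We may assume $\epsilon<a-1$. Put $t=(a-1-\epsilon)/a\in(0,1)$, so that $\sum_i\tau_{ji}^{1-t}\le C$. Define

$$e_{jl}^2=\tau_{jl}^{-1}\sum_i\tau_{ji}^{-t}\langle\Delta_j\phi_{jl},\phi_{ji}\rangle^2 .$$

By (C1), $E\langle\Delta_j\phi_{jl},\phi_{ji}\rangle^2\le C_0\tau_{jl}\tau_{ji}/n$, so $Ee_{jl}^2\le C/n$. By Markov's inequality and Lemma 1(ii), w.h.p.

$$\max_{j,\ l\le M}e_{jl}\le1,\qquad \sum_{[k]\le M}[k]^{-1}\sum_{j\in S}e_{jk_j}\le L^{d+1}n^{-1/2}. \tag{B.3}$$

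Let $Q=I-\hat\Pi_{S,K}$ on $L^2(\mathcal T^s)$, and let $\mu=K^{-a}$. The projection $Q$ commutes with $\hat D_S$. By Lemma 2(i), $\hat D_S\le C_1\mu$ on its range. Lemma 2(ii) and the inequality $\mu/(\tau+\mu)\le(\mu/\tau)^t$ give

$$\|Qx\|^2\le C\mu\langle x,(\hat D_S+\mu)^{-1}x\rangle\le C\mu\langle x,(D_S+\mu)^{-1}x\rangle\le C\mu^t\|D_S^{-t/2}x\|^2 .$$

Choose $c_1\in(0,1]$ such that $[k]\le c_1K$ implies $\tau_{S,k}\ge2C_1\mu$. For such $k$, the identity

$$(\hat D_S-\tau_{S,k})Q\phi_{S,k}=Q(\hat D_S-D_S)\phi_{S,k}$$

yields $\|Q\phi_{S,k}\|\le2\tau_{S,k}^{-1}\|Q(\hat D_S-D_S)\phi_{S,k}\|$. Expanding $\bigotimes_j(\Sigma_j+\Delta_j)$ and using (B.3), we find

$$\|D_S^{-t/2}(\hat D_S-D_S)\phi_{S,k}\|\le\sum_{\emptyset\ne S'\subset S}\ \prod_{j\in S'}\tau_{jk_j}^{1/2}e_{jk_j}\prod_{j\in S\setminus S'}\tau_{jk_j}^{1-t/2}\le C\tau_{S,k}^{1/2}\sum_{j\in S}e_{jk_j}.$$

Hence $\|Q\phi_{S,k}\|\le CK^{-at/2}[k]^{a/2}\sum_je_{jk_j}$.

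Split the expansion of $\theta_S$ at $[k]=c_1K$. For the low indices use $[k]^{a/2-b}\le[k]^{-1}(1+K^{a/2-b+1})$ and (B.3). For the high indices use Lemma 1(ii). This gives

$$\|Q\theta_S\|\le CK^{1/2-b}L^{(s-1)/2}+CK^{-at/2}(1+K^{a/2-b+1})L^{d+1}n^{-1/2}.$$

The square of the last term is at most $CL^{2d+2}n^{-1}(1+K^{3-2b+\epsilon})$. Since $K^\epsilon\le n^{\epsilon/2}$, the lemma follows. □

**Lemma 4** *On an event determined by the predictors and of probability tending to one, $\tilde\theta^{(\ell)}=\hat\Pi\theta+u_\ell+w_\ell$, where $u_\ell,w_\ell\in\hat V$ have the following properties.*

*(i) The vector $u_\ell$ does not depend on the errors, and $\|u_\ell\|^2+\|\theta-\hat\Pi\theta\|^2=o(N^{1-2b})$. If $q>3$, then also $\|\hat D^{1/2}u_\ell\|^2=o(1/n)$.*

*(ii) Given the predictors, $w_1,w_2,w_3$ are independent and centred, with covariances at most $C\hat D^{-1}/n_\ell$. Hence, for $K\le M$,*

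$$\|\hat\Pi_{S,K}w_\ell\|^2=O_p(K^{a+1}L^{s-1}/n_\ell).$$

*Under (C4), $w_\ell$ is conditionally $N(0,\sigma^2G_\ell^{-1}/n_\ell)$.*

**Proof.** Put $x=\theta-\hat\Pi\theta$, and let $\bar Z_\ell$ be the mean of $Z_i$ over $I_\ell$. The normal equations give the decomposition with

$$u_\ell=G_\ell^{-1}\hat\Pi\hat\Gamma_\ell x,\qquad w_\ell=n_\ell^{-1}G_\ell^{-1}\hat\Pi\sum_{i\in I_\ell}(Z_i-\bar Z_\ell)\varepsilon_i .$$

The conditional covariance of $w_\ell$ is at most $C_0G_\ell^{-1}/n_\ell$, and it equals $\sigma^2G_\ell^{-1}/n_\ell$ under (C4). Part (ii) follows from Lemmas 1 and 2.

For (i), note that $\langle u_\ell,\hat\Gamma_\ell u_\ell\rangle=\langle u_\ell,\hat\Gamma_\ell x\rangle$. By the Cauchy–Schwarz inequality and Lemma 2,

$$c\|\hat D^{1/2}u_\ell\|^2\le\langle u_\ell,\hat\Gamma_\ell u_\ell\rangle\le\langle x,\hat\Gamma_\ell x\rangle\le C\langle x,(\hat D+\lambda)x\rangle\le C\lambda\|x\|^2 .$$

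The last step holds because $x\perp\hat V$. Since $\hat D\ge c\lambda$ on $\hat V$, we also have $\|u_\ell\|\le C\|x\|$.

Lemma 3 with $K=M$ shows that, for any fixed $\epsilon>0$, w.h.p. $\|x\|^2\le n^\epsilon(n^{1/2-b}+n^{-1})$. For small $\epsilon$ this is $o(N^{1-2b})$, because $(2b-1)/q<\min(b-1/2,1)$. Finally,

$$\lambda\|x\|^2\le n^{2\epsilon}\big(n^{-(q-1)/2}+n^{-1-a/2}\big),$$

which is $o(1/n)$ when $q>3$ and $\epsilon$ is small. □

**Lemma 5** *Let $g$ be a candidate for $\theta_S$ with nonrandom tuning parameters. W.h.p., all candidates $g'$ satisfy*

$$2|\langle g'-g,w_2\rangle|\le L^{-1}\|g'-g\|^2+\tfrac12\{\operatorname{pen}(g')+\operatorname{pen}(g)\}. \tag{B.4}$$

*If the cutoff of $g$ is at most $2NL$, then*

$$\|\hat\theta_S-\theta_S\|\le(1+C/L)\|g-\theta_S\|+o_p(N^{1/2-b}).$$

**Proof.** Condition on all predictors and on the responses in $I_1\cup I_3$. This fixes the candidates. Put $H=\|g'-g\|^2\{\operatorname{pen}(g')+\operatorname{pen}(g)\}$. By Lemma 4(ii), $\langle g'-g,w_2\rangle$ is centred, with variance at most $CL^{-13}H$.

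By the arithmetic–geometric mean inequality, failure of (B.4) requires $\langle g'-g,w_2\rangle^2>H/(2L)$. This has probability at most $CL^{-12}$. A union bound over $2L^{11}$ candidates proves (B.4).

Let $\theta^\dagger$ be the $S$-component of $\hat\Pi\theta+u_2$. The inequality $\operatorname{CV}(\hat g_S)\le\operatorname{CV}(g)$ reads

$$\|\hat g_S-\theta^\dagger\|^2+\operatorname{pen}(\hat g_S)\le\|g-\theta^\dagger\|^2+\operatorname{pen}(g)+2\langle\hat g_S-g,w_2\rangle .$$

With (B.4), this gives

$$(1-2/L)\|\hat g_S-\theta^\dagger\|^2\le(1+2/L)\|g-\theta^\dagger\|^2+\tfrac32\operatorname{pen}(g).$$

Here $\operatorname{pen}(g)\le CL^{14+a}N^{-2b}=o(N^{1-2b})$. By Lemma 4(i), $\|\theta^\dagger-\theta_S\|^2=o(N^{1-2b})$. The claimed bound therefore holds for $\hat g_S$.

If Step 4 of the algorithm changes this term, then $\hat g_S=0$ and

$$\|\hat\theta_S-\theta_S\|\le\|\theta_S-\hat\Pi_{S,1}\theta_S\|+\|\hat\Pi_{S,1}(u_1+w_1)\|+n^{-1}\le\|\hat g_S-\theta_S\|+o_p(N^{1/2-b}).$$

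This completes the proof. □

**Lemma 6** *Assume also (C5). Let $NL\le K<2NL$, and choose signs so that $\langle\hat\phi_{jl},\phi_{jl}\rangle\ge0$. There are random variables $\chi_k$ with $E\chi_k^2\le C[k]^{a+2}/n$ such that, w.h.p., $\|\hat\phi_{S,k}-\phi_{S,k}\|\le\chi_k$ for all $[k]\le K$. Moreover, uniformly over $\Theta$,*

$$\Big\|\theta_S-\sum_{[k]\le K}\theta_{S,k}\hat\phi_{S,k}\Big\|^2=o_p(\psi_S).$$

**Proof.** Under (C5) we have $q>4$. By (B.1) and the min–max principle,

$$\max_{l\le K+1}|\hat\tau_{jl}/\tau_{jl}-1|=O_p(Kn^{-1/2})=o_p(1/K).$$

By spacing and the ordering of the eigenvalues, w.h.p. $|\hat\tau_{ji}-\tau_{jl}|\ge cl^{-a-1}$ for all $l\le K$ and $i\ne l$. Since $(\hat\tau_{ji}-\tau_{jl})\langle\hat\phi_{ji},\phi_{jl}\rangle=\langle\hat\phi_{ji},\Delta_j\phi_{jl}\rangle$, we get

$$\|\hat\phi_{jl}-\phi_{jl}\|^2\le2\sum_{i\ne l}\langle\hat\phi_{ji},\phi_{jl}\rangle^2\le Cl^{2a+2}\|\Delta_j\phi_{jl}\|^2 .$$

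By (C1), $E\|\Delta_j\phi_{jl}\|^2\le Cl^{-a}/n$. So we may take $\chi_k=C\sum_{j\in S}k_j^{a+1}\|\Delta_j\phi_{jk_j}\|$.

The norm in the last assertion is w.h.p. at most

$$CK^{1/2-b}L^{(s-1)/2}+C\sum_{[k]\le K}[k]^{-b}\chi_k .$$

The square of the first term is $O(L^{1-2b}\psi_S)$. The square of the second is $O_p\{L^{2d}(1+K^{a+4-2b})/n\}$. This is $o_p(N^{a+1}/n)$ because $b>3/2$. □

**Lemma 7** *Assume also (C4), and let $\mathcal B\subset\{[k]\le M\}$ be nonrandom. Suppose that $\alpha_0=-E\langle\theta_S,X_S\rangle$ and that only $\vartheta=(\theta_{S,k})_{k\in\mathcal B}$ is unknown. W.h.p., conditionally on the predictors, every procedure can be reproduced by a randomized procedure based on*

$$y\sim N(\vartheta,\Lambda U^{-1}\Lambda),\qquad \Lambda=\operatorname{diag}(\sigma_k).$$

*The matrix $U$ depends only on the predictors and satisfies*

$$(2C_0)^{-1}I\le U\le2C_0I,\qquad \|U-I\|_{\rm HS}^2\le2+2\sum_{k\in\mathcal B}\|(\Xi-I)\phi_{S,k}\|^2 .$$

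*The procedure can also be reproduced from independent observations $N(\vartheta_k,\sigma_k^2/(2C_0))$.*

**Proof.** Let $v_i$ have coordinates $\tau_{S,k}^{-1/2}\langle Z_i-EZ,\phi_{S,k}\rangle$, $k\in\mathcal B$, and put $U=n^{-1}\sum_iv_iv_i^\top$. After known terms are subtracted, the responses are $\sum_k\vartheta_k\tau_{S,k}^{1/2}v_{ik}+\varepsilon_i$. In this Gaussian linear model, the least squares estimator $y$ is sufficient and has the stated law whenever $U$ is invertible.

The matrix $EU$ is the compression of $\Xi$ to the coordinates in $\mathcal B$. By (C1) and Lemma 1,

$$E\|U-EU\|_{\rm HS}^2\le C|\mathcal B|^2/n\le CL^{-2}.$$

The bounds on $U$ follow from (C3) on the event $\|U-EU\|_{\rm HS}\le(2C_0)^{-1}$. On that event $U^{-1}\ge(2C_0)^{-1}I$, so $y$ can be generated by adding Gaussian noise to the independent observations. □

**Lemma 8** *Let $(\vartheta_k,y_k)$, $k\in\mathcal B$, be independent pairs with $|\vartheta_k|\le h_k$. Put $r_0=\sum_kE\operatorname{Var}(\vartheta_k\mid y_k)$. For every randomized estimator $\check\vartheta$ based on $(y_k)$ and every $x>0$,*

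$$P\big(\|\check\vartheta-\vartheta\|^2\le r_0-2x\big)\le2\exp\Big(-\frac{x^2}{8\sum_kh_k^4}\Big).$$

**Proof.** Projecting $\check\vartheta_k$ onto $[-h_k,h_k]$ does not increase the loss. Given the data and the randomization, the variables $(\check\vartheta_k-\vartheta_k)^2$ are then independent and lie in $[0,4h_k^2]$. Their means are at least $\operatorname{Var}(\vartheta_k\mid y_k)$. These posterior variances are themselves independent, lie in $[0,h_k^2]$, and have total mean $r_0$. Apply Hoeffding's inequality with deviation $x$ to each of the two sums. □
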